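# Sublinear convergence in Newton steps of the Yamashita–Fukushima proximal point algorithm for a degenerate monotone linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point algorithm of Yamashita and Fukushima solves a monotone complementarity problem by applying a damped Fischer–Burmeister Newton method to regularized subproblems. For a smooth problem with a local error bound, it reaches accuracy $\varepsilon$ in $O(\sqrt{\log(1/\varepsilon)})$ Newton steps if its limit is strictly complementary. We show that without strict complementarity even linear convergence in Newton steps can fail. For each rate of geometric decrease of the regularization, we construct a monotone linear complementarity problem in 87 variables with a unique solution. On this problem the algorithm needs at least $\exp(a\sqrt{\log(1/\varepsilon)})$ Newton steps, with $a>0$, for an open set of starting points and every sufficiently small initial regularization. We also prove an upper bound of the same form for all solvable, twice continuously differentiable monotone problems with a local error bound.

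**Key words:** Linear complementarity problem, proximal point algorithm, strict complementarity, lower bound.

**AMS:** 47H05, 90C33

## 1 Introduction

Given a monotone mapping $F:R^n\to R^n$, we consider the complementarity problem

$$\text{NCP}(F):\qquad x\ge0,\quad F(x)\ge0,\quad\langle x,F(x)\rangle=0.$$

Its solution set is denoted by $\bar X$. A solution is nondegenerate, or strictly complementary, if $x+F(x)>0$.

The proximal point algorithm (PPA) [11] obtains $x^{k+1}$ from an approximate solution of NCP($F^k$), where

$$F^k(x):=F(x)+c_k(x-x^k).\tag{1}$$

Yamashita and Fukushima [14] take $c_k=c_0\alpha^k$ and solve the subproblems by the Newton method of De Luca, Facchinei and Kanzow [2]. Under a local error bound, their outer iterates approach $\bar X$ superlinearly. If in addition $F$ is twice continuously differentiable and the limit is nondegenerate, every late subproblem costs one Newton step. They call this genuine superlinear convergence.

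Dan, Yamashita and Fukushima [1] pointed out that the subproblems may become expensive at a degenerate limit. They designed a hybrid method that avoids the difficulty by identifying the degenerate indices [13]. Recent results for degenerate problems, such as those of Lee and Wright [5], count approximate solutions of linearized generalized equations rather than linear systems. The combination of PPA with Fischer–Burmeister Newton steps also underlies the solver FBstab [6].

On the negative side, Monteiro and Wright [9] proved that a large class of interior point methods cannot converge superlinearly on degenerate monotone linear complementarity problems. Papadopoulos and Hintermüller [10] study the growth of iteration counts of active set Newton methods under mesh refinement, where the problem itself grows. We know of no earlier lower bound on the work of the algorithm of [14].

Losing the one-step property would not by itself be serious. Iteration $k$ reduces the error by a factor $O(\alpha^k)$, so $o(k)$ Newton steps in that iteration would still give R-superlinear convergence in Newton steps, and $O(k)$ would give R-linear convergence. In this paper we show that the cost can be exponential in $k$, along a sequence of indices that roughly double. This happens on one fixed affine problem with a unique solution, and the resulting rate is sublinear. The problem depends on $\alpha$, the parameter $c_0$ must be small, and the starting point ranges over an open set. The construction works for any fixed backtracking ratio and any relative tolerance $c_k^q$ with $q>1$. For the values used in [14], we prove a matching upper bound, up to the constant in the exponent.

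The example works as follows. A few unit Newton steps lead to a point where the Jacobian is nearly singular. From there, damped steps act like Euler steps for an affine scaling vector field [3]. We design this field so that two alternating step sizes produce an oscillating discretization error. The oscillation moves the iterate toward two inactive constraints in turn, and these constraints force the line search to select the same two step sizes again. (Mascarenhas [8] used a different zigzag, with long steps, to make the affine scaling algorithm itself fail.)

Section 2 states the algorithm, proves the upper bound and collects facts about Newton steps. Section 3 constructs the example and describes its outer iterates. Section 4 proves the lower bound.

Norms are Euclidean, $\mathbf 1$ is a vector of ones, and $[x]_+$ and $\min\{x,y\}$ are taken componentwise. Positive semidefinite matrices need not be symmetric. We write $a\ll b$ for $a=o(b)$.

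## 2 Preliminaries

### 2.1 Proximal point algorithm

Let $\phi(a,b):=a+b-\sqrt{a^2+b^2}$ be the Fischer–Burmeister function [4], and put

$$H^k_i(x):=\phi(x_i,F^k_i(x)),\qquad\Psi^k(x):=\sum_i\big(|x_iF_i^k(x)|+|\min\{x_i,F_i^k(x)\}|\big).$$

A point $x$ *passes the test* in iteration $k$ if

$$\|H^k(x)\|\le c_k^q\|x-x^k\|\tag{2}$$

and

$$\Psi^k([x]_+)\le\frac{c_k^3}{4\max\{1,\|[x]_+\|\}^2}.\tag{3}$$

**Algorithm 1.** The data are $\alpha,c_0,\rho\in(0,1)$, $\beta\in(0,\frac12)$, $q>1$ and $x^0$. For $k=0,1,\dots$, put $c_k:=c_0\alpha^k$ and do the following.

**Step 1:** Stop if $x^k\in\bar X$. Otherwise put $x:=x^k$.

**Step 2:** If $x$ passes the test, go to Step 4. Otherwise take $J$ in the B-subdifferential of $H^k$ at $x$ and compute the *Newton point* $x^N:=x-J^{-1}H^k(x)$. If $x^N$ passes the test, put $x:=x^N$ and go to Step 4.

**Step 3:** Find the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

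$$\|H^k(x+t(x^N-x))\|^2\le(1-\beta t)\|H^k(x)\|^2.\tag{4}$$

Replace $x$ by $x+t(x^N-x)$ and return to Step 2.

**Step 4:** Put $x^{k+1}:=[x]_+$.

The algorithm of [14] is the case $\rho=\frac12$, $q=4$.

Let $P_k(x')$ be the exact solution of the subproblem with center $x'$ in place of $x^k$. The mapping $P_k$ is nonexpansive and its fixed points form $\bar X$ [11]. Without the test, the inner iterates converge to $P_k(x^k)\ne x^k$ [2], so every inner loop is finite.

We write $N_k$ for the number of Newton points computed in iteration $k$. We put $N(\varepsilon):=N_0+\dots+N_{k-1}$, where $k$ is the first index with $\mathrm{dist}(x^k,\bar X)\le\varepsilon$.

**Assumption 1:** $F$ is monotone and twice continuously differentiable, $\bar X\neq\emptyset$, and $\|\min\{x,F(x)\}\|$ is a local error bound for NCP($F$).

Every solvable monotone affine problem satisfies this assumption; see [14].

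**Theorem 2.1** *([14, Theorems 3.1, 3.2 and 4.1, and the proof of Theorem 3.2]) Let Assumption 1 hold, let $\rho=\frac12$ and $q=4$, and suppose that Algorithm 1 does not stop. Then $x^k$ converges to some $x^*\in\bar X$, and*

$$\mathrm{dist}(x^{k+1},\bar X)=O\big(c_k\,\mathrm{dist}(x^k,\bar X)\big).\tag{5}$$

*If $x^*$ is nondegenerate, then $N_k=1$ for all large $k$.* □

By (5), accuracy $\varepsilon$ is reached after $O(\sqrt{\log(1/\varepsilon)})$ outer iterations.

The next lemma is a form of Rockafellar's observation [11] that an approximate proximal step is an exact step from a nearby center.

**Lemma 2.1** *Let $m:=\min\{x,F^k(x)\}$, and let $\Lambda$ be a Lipschitz constant of $F$ on the segment from $x$ to $x-m$. Then there is $x'$ with*

$$\|x-P_k(x')\|\le2\|H^k(x)\|,\qquad\|x'-x^k\|\le2(\Lambda+1)\|H^k(x)\|/c_k.$$

*In particular, $\|x-P_k(x^k)\|\le2(\Lambda+2)\|H^k(x)\|/c_k$.*

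**Proof.** We have $\|m\|\le2\|H^k(x)\|$, because $|\phi(a,b)|\ge(2-\sqrt2)|\min\{a,b\}|$ [12]. The vectors $x-m$ and $F^k(x)-m$ are nonnegative and orthogonal. Hence $x-m=P_k(x')$ when $x'$ is defined by

$$c_k(x^k-x')=F(x)-F(x-m)-(1-c_k)m.$$

The last claim follows because $P_k$ is nonexpansive. □

### 2.2 An upper bound on the number of Newton steps

A standard descent argument bounds $N_k$ whether or not the limit is degenerate.

**Theorem 2.2** *Under the hypotheses of Theorem 2.1, without nondegeneracy, we have $N_k=O(k\alpha^{-2k})$ and $N(\varepsilon)\le\exp\big(O(\sqrt{\log(1/\varepsilon)})\big)$.*

**Proof.** The gradient of $\phi^2$ is positively homogeneous of degree one and smooth off the origin, so it is Lipschitz continuous. Hence $\|H^k\|^2$ has a Lipschitz gradient on the unit ball around $x^*$, uniformly in $k$. On this ball $\|J^{-1}\|=O(1/c_k)$ [14, Corollary 2.1].

Put $h_k:=\|H^k(x^k)\|$. Then $h_k=O(\mathrm{dist}(x^k,\bar X))=o(c_k)$ by (5). A step of size $t$ has length $O(t\|H^k(x)\|/c_k)$ and reduces $\|H^k(x)\|$ by at least $\beta t\|H^k(x)\|/2$. By induction, for large $k$ all inner iterates and trial points lie within $O(h_k/c_k)$ of $x^k$, and hence in the ball.

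The derivative of $\|H^k\|^2$ along $x^N-x$ is $-2\|H^k(x)\|^2$. So the left side of (4) is at most $(1-2t+O(t^2/c_k^2))\|H^k(x)\|^2$, and the accepted step sizes are at least a constant times $c_k^2$. Thus within $O(c_k^{-2}\log(1/c_k))$ steps the loop either ends or reaches $\|H^k(x)\|\le c_k^5h_k$.

At such a point $h_k=O(\|x-x^k\|)$ by Lipschitz continuity, which gives (2). Lemma 2.1 gives $\Psi^k([x]_+)=O(\|x-P_k(x^k)\|)=O(c_k^4h_k)$, and hence (3). Summing over $k=O(\sqrt{\log(1/\varepsilon)})$ completes the proof. □

### 2.3 Newton steps for affine problems

We use the symmetry of $\phi$ and the elementary bounds

$$|\phi(a,b)|\le2|a|\ \ (b\ge0),\qquad|\phi(a,b)|\ge|b|\ \ (b\le0),\qquad|\phi(a,b)-b|\le\frac{b^2}{2a}\ \ (a>0).\tag{6}$$

Define

$$\psi(t):=\frac{\sqrt{1+t^2}-1}{\sqrt{1+t^2}-t}.$$

The function $\psi(t)/t^2$ extends to a smooth positive function on $R$ with value $\frac12$ at $0$.

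Let $F$ be affine and $(a,b):=(x_i,F_i^k(x))\ne0$, and let $(a^N,b^N)$ be the same pair at $x^N$. Since $\phi$ is positively homogeneous, row $i$ of the Newton equation reads $\langle\nabla\phi(a,b),(a^N,b^N)\rangle=0$. That is,

$$b^N=-\psi(b/a)\,a^N\ \text{ if }a>0,\qquad a^N=-\psi(a/b)\,b^N\ \text{ if }b>0.\tag{7}$$

So, as long as the signs persist, unit steps change the ratio of the two entries by a scalar recursion.

**Lemma 2.2** *For $\lambda\in[1,2]$, let $g_1(\lambda):=\psi(1/\lambda)$ and $g_{j+1}(\lambda):=\psi(-g_j(\lambda))$.*

(a) *We have $g_1\le1$ and $0<g_{j+1}\le g_j/4$.*

(b) *There is a continuous $\Omega:[1,2]\to(0,\infty)$ with $g_j(\lambda)=(2+o(1))e^{-2^j\Omega(\lambda)}$.*

(c) *There is a constant $B$ such that replacing $1/\lambda$ by $t\in(0,2]$ in the definition of $g_1$ changes $\log g_j$ by at most $B^j|\log(t\lambda)|$.*

**Proof.** For $0<t\le1$ we have $\psi(t)\le1$ and $\psi(-t)\le t^2/(2+2t)\le t/4$, which gives (a).

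Since $\log(g_{j+1}/2)=2\log(g_j/2)+O(g_j)$, the functions $-2^{-j}\log(g_j/2)$ converge uniformly to a continuous $\Omega$, and $\log(g_j/2)=-2^j\Omega+O(g_j)$. As $g_j\to0$, we must have $\Omega>0$. This proves (b).

Part (c) holds because $\log\psi(\pm t)$ is a Lipschitz function of $\log t$ for $t\in(0,6]$, and all arguments that occur lie in this interval. □

## 3 The example and its outer iterates

From now on $\alpha$, $\rho$ and $q$ are fixed.

### 3.1 A periodic sequence of step sizes

Let $\theta_i:=1$ for even $i\ge0$ and $\theta_i:=\rho$ for odd $i$. In polynomials on $R^5$ we give the $m$th variable weight $m$. For a polynomial $Q(\xi_1,\dots,\xi_4)$ that is homogeneous of weight 4, consider the Euler iteration

$$\xi^0:=0,\qquad\xi^{i+1}:=\xi^i+\theta_iY(\xi^i),\qquad Y(\xi):=(1,\xi_1,\xi_2,\xi_3,Q(\xi))^T.\tag{8}$$

We first find two affine inequalities that hold along this iteration, but fail if any step is enlarged by the factor $1/\rho$.

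**Lemma 3.1** *There exist $Q\ne0$, a matrix $C\in R^{2\times6}$ whose first four columns vanish, a vector $b>0$ in $R^2$ and $\eta\in(0,\frac12)$ with the following property. If $\mu_1,\mu_2,\mu_3\in[1-\eta,1+\eta]$ and*

$$W^i:=C\,(0,0,0,0,\mu_1^5\xi_5^i,\mu_2\xi_1^i)^T+\mu_3b,$$

*then for every $i\ge0$:*

(a) *$W^i\ge\eta\mathbf 1$;*

(b) *for every $\tau\ge1/\rho$, some component of $W^i+\tau(W^{i+1}-W^i)$ is at most $-\eta\rho\tau$.*

**Proof.** For $m\le4$, $\xi^i_m$ is the $m$th elementary symmetric polynomial in $\theta_0,\dots,\theta_{i-1}$. By Newton's identities, the power sum $\pi_m:=\theta_0^m+\dots+\theta_{i-1}^m$ is a fixed polynomial of weight $m$ in $\xi^i$. Its value is $(1+\rho^m)p$ for $i=2p$ and $(1+\rho^m)p+1$ for $i=2p+1$. Expanding, we find that

$$\Pi:=\frac{(1+\rho)(1+\rho^3)\pi_2^2-(1+\rho^2)^2\pi_1\pi_3}{\rho(1-\rho)^2}$$

equals $0$ for $i=2p$ and $(1-\rho^4)p+1$ for $i=2p+1$. Put

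$$Q:=\frac{(1+\rho)\Pi}{\rho(1-\rho^4)}-\frac{\pi_4}{1+\rho^4},\qquad\kappa:=\frac{1+\rho}{1-\rho^4}-\frac{\rho}{1+\rho^4}>1.$$

Then $\theta_iQ(\xi^i)$ is $-p$ for $i=2p$ and $p+\kappa$ for $i=2p+1$. Hence $\xi_5^{2p}=\kappa p$ and $\xi_5^{2p+1}=(\kappa-1)p$. The pair of affine functions

$$\Big(\frac{\kappa\,\xi_1}{1+\rho}-\xi_5,\ \ \xi_5-\frac{(\kappa-1)(\xi_1-1)}{1+\rho}\Big)$$

therefore equals $\big(0,\,p+\frac{\kappa-1}{1+\rho}\big)$ at $\xi^{2p}$ and $\big(p+\frac{\kappa}{1+\rho},\,0\big)$ at $\xi^{2p+1}$.

Add a small positive multiple of $\xi_1+1$ to both functions, and let $C$ and $b$ collect the resulting coefficients. Note that $\rho(i+1)\le\xi_1^i+1\le i+1$. So for $\mu_1=\mu_2=\mu_3=1$ there is $a>0$ such that $W^i\ge a(i+1)\mathbf 1$, and one component of $\hat W^i:=W^i+(W^{i+1}-W^i)/\rho$ is at most $-a(i+1)$.

Varying the $\mu_l$ changes these vectors by $O(\eta(i+1))$. For small $\eta$, this proves (a), and (b) for $\tau=1/\rho$. The general case follows from

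$$W^i+\tau(W^{i+1}-W^i)=\rho\tau\hat W^i-(\rho\tau-1)W^i.\qquad\square$$

### 3.2 An affine scaling field

Next we obtain $Y$ as a scaling limit of the affine scaling field of a polytope near its analytic center. Let $E_T:=\mathrm{diag}(T,T^2,\dots,T^5)$.

**Lemma 3.2** *There exist $A_1\in R^{72\times5}$ of full column rank with $A_1^T\mathbf 1=0$, and $v_1\in R^5$, such that*

$$V_1(\zeta):=\big(A_1^T\,\mathrm{diag}(\mathbf 1+A_1\zeta)^{-2}A_1\big)^{-1}v_1\tag{9}$$

*satisfies $TE_T^{-1}V_1(E_T\xi)=Y(\xi)+O(T)$ as $T\downarrow0$, uniformly for bounded $\xi$.*

**Proof.** Let $\Gamma_1(\xi):=\xi_1$. For $m\ge2$, let $\Gamma_m(\xi)$ be the $m$th coordinate of the point reached from $\xi$ by following the flow of $Y$ for time $-\xi_1$. These four functions are constant along the flow, so

$$\Gamma'(\xi)Y(\xi)=(1,0,0,0,0)^T.$$

By the triangular form of $Y$, we have $\Gamma_m=\xi_m+Z_m(\xi_1,\dots,\xi_{m-1})$, where $Z_m$ is a homogeneous polynomial of weight $m$. In particular, $Z_m$ has no constant or linear terms. Also $Z_5\ne0$, because $Q\ne0$.

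Take sets $S_1,\dots,S_5\subset R$, symmetric about $0$, with $6,3,2,2,1$ elements. We identify $R^{72}$ with the functions on $S_1\times\dots\times S_5$ and write $t_m$ for the coordinate functions. The columns $a_1,\dots,a_5$ of $A_1$ are built in order. Each $a_m$ will be a positive multiple of $t_m$ plus a function of $t_1,\dots,t_{m-1}$.

Suppose that $a_1,\dots,a_{m-1}$ have this form. For fixed $t_1,\dots,t_{l-1}$, the function $a_l$ takes $|S_l|$ distinct values. By induction, the pointwise products $a^\nu:=\prod_{l<m}a_l^{\nu_l}$ with all $\nu_l<|S_l|$ are linearly independent. They include all products of weight at most $m$. We can therefore add a combination of these products to $t_m$ so that the result $\tilde a_m$ satisfies

$$(-1)^{|\nu|+1}\frac{|\nu|!}{\nu!}\langle\tilde a_m,a^\nu\rangle=\text{coefficient of }\xi^\nu\text{ in }Z_m$$

for all $\nu=(\nu_1,\dots,\nu_{m-1})$ of weight at most $m$. We have $\tilde a_m\ne0$: for $m\le4$ it depends on $t_m$, and for $m=5$ we use $Z_5\ne0$. Put $a_m:=\tilde a_m/\|\tilde a_m\|^2$, so that $a_m=\|a_m\|^2\tilde a_m$. The conditions with $|\nu|\le1$ show that the columns are orthogonal to $\mathbf 1$ and to each other.

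The matrix inverted in (9) is the Hessian of $\mathcal B(\zeta):=-\sum_i\log(1+(A_1\zeta)_i)$. Summing over all multi-indices in five variables, we have

$$\partial_m\mathcal B(\zeta)=\sum_\nu(-1)^{|\nu|+1}\frac{|\nu|!}{\nu!}\langle a_m,a^\nu\rangle\zeta^\nu=\|a_m\|^2\Gamma_m(\zeta)+(\text{terms of weight}>m).$$

Take $v_1:=\|a_1\|^2(1,0,0,0,0)^T$. Divide row $m$ of $\nabla^2\mathcal B\,V_1=v_1$ by $\|a_m\|^2T^{m-1}$ and set $\zeta=E_T\xi$. This gives

$$\big(\Gamma'(\xi)+O(T)\big)\,TE_T^{-1}V_1(E_T\xi)=(1,0,0,0,0)^T.$$

Since $\Gamma'$ is unit triangular, the claim follows. □

We also put $A_2:=(1,-1)^T$ and $v_2:=2$. The corresponding field (9) on $R$ is $V_2(\zeta)=1+O(\zeta^2)$.

Let $A:=\mathrm{diag}(A_1,A_2)\in R^{74\times6}$. The two blocks of $z\in R^6$ and of $y\in R^{74}$ are written $z^{(l)}$ and $y^{(l)}$, $l=1,2$. Vectors belonging to one block are padded with zeros when necessary.

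### 3.3 The complementarity problem

We choose the constants in the following order.

First take $K\ge10$ so large that the linear mapping

$$M_0(r,z,y):=\big(Kr,\ -KA^Ty,\ K(Az+y)-r\mathbf 1\big)$$

satisfies $\|M_0^{-1}\|\le\frac14$. This is possible because $M_0/K$ has a nonsingular limit. The mapping $M_0$ is monotone, so $\|(M_0+cI)^{-1}\|\le\frac14$ for all $c\ge0$.

Next take $\vartheta$ such that $\vartheta/\log(1/\rho)$ is a dyadic rational and $25\vartheta<\Omega(1)<30\vartheta$. Put

$$\omega:=\min\{q-1,1\},\qquad\chi:=(1+\alpha^\omega)/2,\qquad\lambda_0:=1.$$

For every large integer $L$, the intermediate value theorem gives $\lambda_1,\lambda_2,\lambda_3\in(1,2)$ with

$$\begin{aligned}L\log\lambda_1&=\Omega(1)+2\Omega(\lambda_1)-10\vartheta,\\L\log\lambda_2&=\Omega(1)+2\Omega(\lambda_2)-6\vartheta,\\L\log\lambda_3&=\Omega(1)+5\vartheta.\end{aligned}\tag{10}$$

These numbers tend to $1$ as $L\to\infty$. Fix $L$ so large that $25\vartheta<\Omega(\lambda_l)<30\vartheta$ and $L\log(1/\chi)\ge1000\vartheta$. Then

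$$1<\lambda_3<\lambda_l<1/\chi\qquad(l=1,2).\tag{11}$$

For $l=1,2$, choose a positive vector $\bar y_l$ in block $l$ with $-KA_l^T\bar y_l=\lambda_lv_l$. It exists because $A_l^T$ is onto and annihilates $\mathbf 1$. Put $h_l:=\lambda_l\bar y_l-K(A_lv_l+\bar y_l)$.

For $u=(s,r,z,y,w)\in R^4\times R\times R^6\times R^{74}\times R^2=R^{87}$, define

$$\begin{aligned}(Mu)_{s_l}&:=\lambda_ls_l\qquad(l=0,1,2,3),\\(Mu)_r&:=K(r-\delta s_0)+\delta s_0,\\(Mu)_z&:=-K(A^Ty+C^Tw),\\(Mu)_y&:=K(Az+y)+(\delta s_0-r)\mathbf 1+\delta s_1h_1+\delta s_2h_2,\\(Mu)_w&:=KCz+w+\delta s_3b.\end{aligned}\tag{12}$$

The form $\langle u,Mu\rangle$ does not involve $z$. For $\delta=0$ it is positive definite in $(s,r,y,w)$, since $\sqrt{74}<2K$. We fix $\delta>0$ so small that this remains true.

Finally, let $x^*$ have entries $1$ in the positions $s,z$ and $0$ in the positions $r,y,w$, and put

$$F(x):=M(x-x^*).$$

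This mapping is monotone, and $x^*$ is a degenerate solution. It is the only solution. Indeed, if $x^*+u$ is a solution, then $\langle u,Mu\rangle=-\langle x^*,Mu\rangle\le0$, so $s,r,y,w$ vanish. Then $Az\ge0$ and $\mathbf 1^TAz=0$, which gives $z=0$.

### 3.4 Convergence of the outer iterates

Define four vectors by their nonzero components:

- $\bar u_0$ has $\delta s_0=1$ and $r=1$;
- $\bar u_l$ has $\delta s_l=1$, $z=v_l$ and $y=\bar y_l$, for $l=1,2$;
- $\bar u_3$ has $\delta s_3=1$.

By (12), $M\bar u_l=\lambda_l\bar u_l$ holds in all positions except $w$. Every $x$ for which $\gamma:=\delta(x-x^*)_{s_0}$ is positive has a unique representation

$$x-x^*=\gamma\,(\bar u_0+\sigma_1\bar u_1+\sigma_2\bar u_2+\sigma_3\bar u_3+R),\qquad R_s=0.\tag{13}$$

We write $\gamma_k,\sigma_l^k,R^k$ for these coordinates of $x^k$. For an integer $k_0$, put

$$\bar\sigma_l^k:=4\lambda_l^{-k-k_0}\quad(l=1,2),\qquad\bar\sigma_3^k:=(2\lambda_3/K)\,\lambda_3^{-k-k_0}.$$

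**Proposition 3.1** *There exist $k_0\ge0$, $\bar c>0$ and an open set $U$ with $x^*$ in its closure such that, if $c_0<\bar c$ and $x^0\in U$, then for all $k$*

$$0<\gamma_{k+1}=c_k\gamma_k(1+O(c_k^\omega)),\qquad|\sigma_l^k/\bar\sigma_l^k-1|\le\eta/2,\qquad R^k=O(\chi^k).\tag{14}$$

**Proof.** For a small constant $a>0$, call a point (13) *good* if

$$\gamma\le a,\qquad0<\sigma_l\le1,\qquad\sigma_1+\sigma_2\le a\sigma_3,\qquad\|R\|\le a\min_l\sigma_l.$$

We claim that a good point satisfies, with $c=c_k$ and $\sigma_0=1$,

$$P_k(x)=x^*+c\gamma\Big(\sum_{l=0}^3\frac{\sigma_l\bar u_l}{\lambda_l+c}+R^+\Big).\tag{15}$$

Here $R^+_s=0$, $R^+_w=0$, and the $(r,z,y)$ part of $R^+$ is $(M_0+cI)^{-1}$ applied to that of $R$.

For small $a$, the right side of (15) is zero in the positions $w$ and positive elsewhere. At this point the regularized mapping vanishes outside the positions $w$. In those positions it equals

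$$c\gamma\big(\sigma_3b/(\lambda_3+c)+O(\sigma_1+\sigma_2+\|R\|)\big)>0.$$

This proves (15).

By (11), we can choose $k_0$ so that $\bar\sigma_l^k\le\frac12$ and $\bar\sigma_1^k+\bar\sigma_2^k\le a\bar\sigma_3^k/4$ for all $k\ge0$. Put $a':=(a/4)\min_l\bar\sigma_l^0$, and define $U$ by

$$0<\gamma<a/2,\qquad|\sigma_l/\bar\sigma_l^0-1|<\eta/4,\qquad\|R\|<a'.$$

We prove by induction that $0<\gamma_k\le a/2$, $|\sigma_l^k/\bar\sigma_l^k-1|\le\eta/2$ and $\|R^k\|\le a'\chi^k$. The constants below depend on neither $k$ nor $c_0$.

Let $\tilde x$ be the point that passes the test in iteration $k$. Lemma 2.1 and (2) give $\|\tilde x-P_k(x^k)\|=O(c_k^\omega\|\tilde x-x^k\|)$, while $\|P_k(x^k)-x^k\|\le2\|x^k-x^*\|=O(\gamma_k)$. So $\|\tilde x-x^k\|=O(\gamma_k)$ if $\bar c$ is small. Applying the lemma again, and using $P_k(x')\ge0$, we get

$$x^{k+1}=P_k(x')+O(c_k^{1+\omega}\gamma_k),\qquad x'=x^k+O(c_k^\omega\gamma_k).$$

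Since $c_k^\omega\le\bar c^{\,\omega}\chi^k$ and $\chi<1/\lambda_l$, the point $x'$ is good for small $\bar c$. Now (15) yields the first relation in (14), together with

$$\sigma_l^{k+1}=\sigma_l^k/\lambda_l+O(\bar c^{\,\omega}\chi^k),\qquad\|R^{k+1}\|\le\tfrac12\|R^k\|+O(\bar c^{\,\omega}\chi^k).$$

The total change in $\sigma_l^k/\bar\sigma_l^k$ is thus $O(\bar c^{\,\omega}\sum_k(\lambda_l\chi)^k)$, which is below $\eta/4$ for small $\bar c$. The bound on $R^{k+1}$ follows from $\chi>\frac12$. □

In particular, the algorithm never stops, $\|x^k-x^*\|$ is of exact order $\gamma_k$, and

$$\log\frac1{\|x^k-x^*\|}=\frac{k^2}2\log\frac1\alpha+O(k).\tag{16}$$

## 4 Failure of genuine superlinear convergence

Fix $\beta\in(0,\frac12)$, $c_0<\bar c$ and $x^0\in U$. We study the inner loop of iteration

$$k=2^jL-k_0,\qquad j\to\infty,$$

and drop the index $k$ from $c,\gamma,\sigma_l,R$. All estimates are uniform over the inner steps considered.

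Put $\Delta:=e^{-2^j\vartheta}$, which is an integer power of $\rho$ for large $j$. By (14), (16) and the choice of $L$,

$$c,\ \ c^\omega,\ \ \|R\|,\ \ \gamma/c^3\ =\ O(\Delta^{1000}).\tag{17}$$

Let $e_m:=g_m(1)/(K+g_m(1))$, $\bar e:=e_j$ and $\bar g_l:=g_j(\lambda_l)$. Define $\mu_1,\mu_2,\mu_3$ by

$$\frac{2\sigma_1}{K\bar g_1^2\bar e}=\mu_1\Delta^{-10},\qquad\frac{2\sigma_2}{K\bar g_2^2\bar e}=\mu_2\Delta^{-6},\qquad\frac{\sigma_3}{\lambda_3}=\mu_3\bar e\Delta^5.\tag{18}$$

Lemma 2.2 (b) and (10) give $\mu_l=(1+o(1))\sigma_l/\bar\sigma_l^k$. Hence $|\mu_l-1|\le\eta$ for large $j$, and Lemma 3.1 applies. We also have

$$\Delta^{30}\ll\bar e,\bar g_l\ll\Delta^{25},\qquad\sigma_1,\sigma_2,\sigma_3\gg\Delta^{90},\qquad\sigma_l=O(\bar g_l\bar e\Delta^{15})\ \ (l=1,2).\tag{19}$$

With $X:=(x^k-x^*)/\gamma$, we describe an inner point $x$ by the scaled quantities

$$u=(s,r,z,y,w):=\frac{x-x^*}{c\gamma},\qquad f:=\frac{F^k(x)}{c\gamma}=(M+cI)u-X,\qquad H:=\frac{H^k(x)}{c\gamma}.$$

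We also write $e:=\delta s_0-r$. The loop starts at $u=X/c$. By (2) and (17),

$$\text{a point with }u=O(1/c)\text{ and }\|H\|\ge\Delta^{30}\text{ does not pass the test.}\tag{20}$$

When $r$, $f_y$ and $f_w$ are positive, put $d_0:=\psi(f_r/r)$ and $d_i:=\psi(y_i/f_{y,i})$ for $i=1,\dots,74$. We call such a point *regular* if

$$\|u\|\le c^{-2},\qquad d_0\le2,\qquad\Delta^{61}\le d_i\le2\ \ (i\ge1),\qquad|w_i|\le\Delta^{500}f_{w,i}\ \ (i=1,2).$$

Let $D_l$ be the diagonal matrix with entries $d_i/(1+Kd_i)$ for $i$ in block $l$. The symbol $\doteq$ denotes equality up to $O(\Delta^{800})$.

First we compute the Newton point.

**Lemma 4.1** *For large $j$, the Newton point of a regular point has $u=O(\Delta^{-61})$ and satisfies*

$$\begin{gathered}\delta s_0\doteq1,\qquad w\doteq0,\qquad f_s\doteq0,\qquad f_z\doteq0,\qquad f_r\doteq-Ke,\\f_w\doteq KCz+\mu_3\bar e\Delta^5b,\qquad f_y^{(l)}=K(A_lz^{(l)}+y^{(l)})+e\mathbf 1+O(\sigma_l).\end{gathered}\tag{21}$$

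*Moreover, with $d_0$ and $D_l$ evaluated at the regular point, the Newton point satisfies*

$$\begin{gathered}e\doteq\frac{d_0}{K+d_0},\qquad y^{(l)}=-D_l\big(KA_lz^{(l)}+e\mathbf 1+O(\sigma_l)\big),\\Kz^{(l)}\doteq(A_l^TD_lA_l)^{-1}\Big(\frac{\sigma_lv_l}K-A_l^TD_l\big(e\mathbf 1+O(\sigma_l)\big)\Big).\end{gathered}\tag{22}$$

**Proof.** We write (7) as a linear system for $u^N$. In the positions $s,z$ the regular point has $x_i\ge\frac12$ and $F^k_i(x)=O(\gamma/c)$. These rows therefore read

$$f_i^N=O(\gamma^2/c^2)\,u_i^N+O(\gamma/c^3).$$

The other rows read

$$w_i^N=O(\Delta^{1000})f^N_{w,i},\qquad f_r^N=-d_0r^N,\qquad y_i^N=-d_if_{y,i}^N.$$

Delete the $O$-terms, and delete $cI$ and $R$ from the formula for $f$. By (17), this changes the matrix and the right side by $O(\Delta^{1000})$.

The simplified system gives, in order, $\delta s_0=1$, $\delta s_l=\sigma_l/\lambda_l$, $w=0$ and $Ke=d_0(1-e)$. What remains in block $l$ is

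$$y^{(l)}=-D_l\big(KA_lz^{(l)}+e\mathbf 1+\sigma_l(h_l/\lambda_l-\bar y_l)\big),\qquad-KA_l^Ty^{(l)}=\sigma_lv_l.$$

Eliminating $y^{(l)}$ gives the formula for $z^{(l)}$.

The same elimination with an arbitrary right side shows that the simplified matrix has an inverse of norm $O(\Delta^{-61})$. So the solutions of the two systems differ by $O(\Delta^{1000-122})$. The remaining statements follow from (12), (18) and the exact relations $y_i^N=-d_if^N_{y,i}$. □

The relations (21) are preserved by convex combinations. By (6), at any convex combination of such Newton points with $f_w>0$, the components of $H$ in the positions $s,z,w$ are $O(\Delta^{800})$.

The next lemma describes the initial unit steps.

**Lemma 4.2** *For large $j$, the first $j$ inner steps are unit steps, and none of the points involved passes the test. The point reached satisfies (21) and*

$$e=\bar e\,(1+O(\Delta^{15})),\qquad y^{(l)}=-\bar g_l\bar e\,(\mathbf 1+O(\Delta^{15})),\qquad z=O(\bar e\Delta^{15}).\tag{23}$$

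**Proof.** At the starting point $f=MX/c$. By (13), (17) and (19), the entries $r$ and $y_i$ are positive, and

$$f_r/r=1+O(\Delta^{900}),\qquad y_i/f_{y,i}=1/\lambda_l+O(\Delta^{900})\quad\text{for }i\text{ in block }l.$$

Also $cf_w=\sigma_3(b+o(1))$ and $cw=O(\Delta^{1000})$. So this point is regular. Its $r$-component shows that $\|H\|\ge1/(2c)$.

Let $1\le m\le j$, and suppose that the first $m-1$ steps were unit steps between regular points. By (7), each of them replaced every $d_i$ by $\psi(-d_i)$. Since $B^j\le\Delta^{-1}$ for large $j$, Lemma 2.2 (c) shows that step $m$ uses

$$d_0=g_m(1)(1+O(\Delta^{800})),\qquad d_i=g_m(\lambda_l)(1+O(\Delta^{800}))\quad\text{for }i\text{ in block }l.$$

Thus $D_l$ is a multiple of the identity, up to relative error $O(\Delta^{800})$. We now use $A_l^T\mathbf 1=0$, $g_m(\lambda_l)\ge\bar g_l$ and $e_m\ge\bar e$ in (22). At the Newton point this gives

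$$e=e_m(1+O(\Delta^{15})),\qquad z^{(l)}=O(\sigma_l/\bar g_l+\Delta^{800})=O(\bar e\Delta^{15}),$$

$$y^{(l)}=-\frac{g_m(\lambda_l)\,e_m}{1+Kg_m(\lambda_l)}\,(\mathbf 1+O(\Delta^{15})).$$

Hence $r\doteq1-e$, $f_{y,i}=-y_i/d_i$ and $f_w=\bar e\Delta^5(\mu_3b+o(1))$ are positive. Since $g_{j+1}(\lambda_l)\gg\Delta^{60}$, the Newton point is regular.

At this point $|f_r|/r\le1+o(1)$. By (6), $|H_r|$ lies between $(1-o(1))Ke_m$ and $(\frac32+o(1))Ke_m$, and each of the 74 components of $H_y$ is at most $(2+o(1))e_m/K$ in absolute value. As $K\ge10$,

$$(1-o(1))Ke_m\le\|H\|\le2Ke_m.$$

For $m\ge2$, Lemma 2.2 (a) gives $e_m\le0.275\,e_{m-1}$. So the unit step reduces $\|H\|^2$ by more than one half. The same holds for $m=1$, where the initial norm is at least $1/(2c)$. Thus (4) accepts $t=1$, and (20) shows that the loop continues. The case $m=j$ gives (23). □

The following lemma is the core of the lower bound.

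**Lemma 4.3** *Let $i_*:=\lfloor\Delta^{-1/7}\rfloor$. For large $j$, the loop continues for at least $i_*$ further steps, and their sizes are $t_i=\theta_i\Delta^{11}$, $i=0,\dots,i_*-1$.*

**Proof.** We first follow the points obtained with these step sizes, and then check that the line search selects them. Point $0$ is the one reached in Lemma 4.2. Put $\zeta:=Kz/\bar e$.

*The prescribed steps.* We prove by induction that point $i$, for $i\le i_*$, satisfies (21) and

$$\Big|\frac e{\bar e}-1\Big|\le\Delta^{10},\qquad\Big\|\frac{y^{(l)}}{\bar g_l\bar e}+\mathbf 1\Big\|\le\Delta^{10},\qquad\|\zeta\|\le\Delta^{1/2},\qquad\Big\|\frac{f_w}{\bar e\Delta^5}-W^i\Big\|\le\Delta^{1/8}.\tag{24}$$

For $i=0$ this follows from (21) and (23).

At a point satisfying (21) and (24), we have $f_y=\bar e(\mathbf 1+A\zeta+O(\Delta^{10}))$. Therefore

$$d_0=O(\bar e^2),\qquad D_l=\tfrac12\bar g_l^2\,\mathrm{diag}(\mathbf 1+A_l\zeta^{(l)})^{-2}\,(I+O(\Delta^{10})).$$

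Together with Lemma 3.1 (a), this shows that the point is regular. By (18), (19) and (22), its Newton point has $e^N=O(\bar e^2)$, $(y^N)^{(l)}=o(\bar g_l\bar e)$ and

$$\begin{aligned}(\zeta^N)^{(1)}&=\mu_1\Delta^{-10}\big(V_1(\zeta^{(1)})+O(\Delta^{10})\big),\\\zeta^N_6&=\mu_2\Delta^{-6}\big(V_2(\zeta_6)+O(\Delta^{10})\big).\end{aligned}$$

A step of size $t_i$ thus changes $e/\bar e$ and $y^{(l)}/(\bar g_l\bar e)$ by $O(\Delta^{11})$. Since $i_*\Delta^{11}\ll\Delta^{10}$, the first two bounds in (24) persist. The same step changes $\zeta$ by

$$\begin{aligned}\zeta^{(1)}&\mapsto\zeta^{(1)}+\theta_i\mu_1\Delta\big(V_1(\zeta^{(1)})+O(\Delta^{10})\big),\\\zeta_6&\mapsto\zeta_6+\theta_i\mu_2\Delta^5\big(V_2(\zeta_6)+O(\Delta^6)\big).\end{aligned}\tag{25}$$

The second line and (23) first give $\zeta_6=O(\Delta^4)$. Hence $V_2(\zeta_6)=1+O(\Delta^8)$, and at point $i$ we get

$$\zeta_6=\mu_2\Delta^5\xi_1^i+O(\Delta^{10}).$$

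For the first line put $T:=\Delta^{6/7}$. By Lemma 3.2, the vectors $E_T^{-1}\zeta^{(1)}$ follow Euler's method for $Y$ with steps $\theta_i\mu_1\Delta/T$, whose sum is at most $2$. The initial error is $O(T)$, and so is the error in the field, as long as these vectors stay in a fixed bounded set.

By homogeneity and (8), the unperturbed Euler iterates are $E_T^{-1}E_{\mu_1\Delta}\xi^i$. They are uniformly bounded because $Y$ is triangular. The discrete Gronwall inequality, applied up to the first exit from a unit neighborhood of these iterates, bounds the deviation by $O(T)$. So no exit occurs, and

$$\zeta^{(1)}=O(T),\qquad\zeta_5=\mu_1^5\Delta^5\xi_5^i+O(T^6),\qquad T^6=\Delta^{5+1/7}.$$

These estimates for point $i$ use (24) only at earlier points. Since the first four columns of $C$ vanish, (21) gives $f_w=\bar e\Delta^5(W^i+O(\Delta^{1/7}))$. This completes the induction.

*The line search.* Fix $i<i_*$. Let $H(t)$ and $f_w(t)$ be the values at the trial point with step size $t\in[0,1]$, and let $f_r=-K\bar e(1+o(1))$ be the value at point $i$. By (6) and $e^N=O(\bar e^2)$,

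$$H_r(t)=(1-t)f_r+O(\bar e^2).$$

At $t=0$ and $t=t_i$, all other components of $H(t)$ are $O(\bar e\Delta^{25})$, by (6), (19) and (24). For these two values of $t$,

$$\|H(t)\|^2=f_r^2\big((1-t)^2+O(\Delta^{25})\big).$$

As $t_i\gg\Delta^{25}$, the step size $t_i$ satisfies (4). It is also a power of $\rho$.

Now let $t_i/\rho\le t\le1$ and $\tau:=t/t_i$. Since $f_w(t)$ is affine in $t$, (24) at the points $i$ and $i+1$ gives

$$f_w(t)=\bar e\Delta^5\big(W^i+\tau(W^{i+1}-W^i)+O(\tau\Delta^{1/8})\big).$$

By Lemma 3.1 (b), one component is at most $-\frac12\eta\rho\,\bar e\Delta^{-6}t$. Hence (6) gives, with a constant $a>0$,

$$\|H(t)\|^2\ge f_r^2\big((1-t)^2+a\Delta^{-12}t^2-O(\Delta^{25})\big).$$

We have $t\ge\Delta^{11}$, so $a\Delta^{-12}t^2\ge3t$ for large $j$. Thus $\|H(t)\|>\|H(0)\|$, and every larger trial step is rejected. By (20), neither the iterates nor their Newton points pass the test. □

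We can now prove the main theorem.

**Theorem 4.1** *Let $\alpha,\rho\in(0,1)$ and $q>1$. There exist a positive semidefinite $M\in R^{87\times87}$ and $x^*\ge0$ such that $x^*$ is the unique solution of NCP($F$) for $F(x)=M(x-x^*)$. There also exist an open set $U$ with $x^*$ in its closure, constants $\bar c,a,a'>0$, and integers $L\ge1$ and $k_0\ge0$, with the following property. For all $\beta\in(0,\frac12)$, $c_0\in(0,\bar c)$ and $x^0\in U$, Algorithm 1 satisfies (16), and:*

(a) *$N_k\ge e^{ak}$ for $k=2^jL-k_0$ and all large $j$;*

(b) *$N(\varepsilon)\ge\exp\big(a'\sqrt{\log(1/\varepsilon)}\big)$ for all small $\varepsilon>0$;*

(c) *the outer iterates converge R-sublinearly with respect to the number of Newton steps, that is,*

$$\lim_{k\to\infty}\|x^k-x^*\|^{1/(N_0+\dots+N_{k-1})}=1.$$

**Proof.** Take the problem of Section 3. For $k=2^jL-k_0$ with $j$ large, Lemmas 4.2 and 4.3 give

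$$N_k\ge j+i_*\ge\Delta^{-1/7}\ge e^{\vartheta k/(7L)}.$$

This is (a) with $a=\vartheta/(7L)$.

For every large $k$, the interval $[k/3,k)$ contains an index of this form. Hence $N_0+\dots+N_{k-1}\ge e^{ak/3}$, which together with (16) proves (c).

By (16), the first index with $\|x^k-x^*\|\le\varepsilon$ satisfies $k^2\log(1/\alpha)\ge\log(1/\varepsilon)$ when $\varepsilon$ is small. This proves (b). □

**Remark 4.1** *The matrix $M$ is nonsymmetric and depends on $\alpha$, $\rho$ and $q$. The proof uses backtracking with a fixed ratio, and it makes no claim about exact or nonmonotone line searches. We have not determined the best constant in the exponent.*

For the algorithm of [14] under Assumption 1, Theorems 2.1, 2.2 and 4.1 show how much strict complementarity contributes. With it, $N(\varepsilon)=O(\sqrt{\log(1/\varepsilon)})$. Without it, this bound holds only for $\log N(\varepsilon)$, and that order is attained by a monotone linear complementarity problem with a unique solution. The outer iterates converge superlinearly in both cases, as in Luque's analysis [7], so the whole difference lies in the inner loop.
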